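# Optimal Speeds and Order-Tight Intercept Times for Cooperative Translating Evaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a unit-speed pursuer, Manhattan or Euclidean, that must intercept $n$ slower evaders. The evaders move in the positive $Y$ direction with speeds from a given interval and seek to delay the last intercept. When the intercept order is prescribed, we compute the exact value and globally optimal evader speeds in $O(n)$ operations, even if speeds may vary in time. When the order is free, and the starting rectangle and speed interval are fixed, we show that the worst-case intercept time is $\Theta(\sqrt{Kn})$ with at most $K\le n$ constant speeds and $\Theta(n)$ with unrestricted speeds. Hence the known $O(\sqrt n)$ bound for two speeds does not extend to general evasion. Our upper and lower bounds match within absolute constants in all parameters, except for a speed-dependent factor when a Euclidean pursuer faces unannounced speed changes. Finally, for a Euclidean pursuer and a fixed finite set of speeds, we express the exact leading term through the worst-case traveling salesman constant.

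## I. Introduction

We study a pursuit-evasion problem introduced by Bajaj, Garcia and Bopardikar [1]. One pursuer must intercept $n$ evaders that travel along parallel lines in a common direction. Each evader controls only its speed, which lies in $[u_{\min},u_{\max}]\subset(0,1)$, and the team aims to make the last intercept as late as possible. The model describes, for instance, an aerial vehicle that inspects road traffic or a group of decoys.

### A. Related work

For a prescribed order and Manhattan pursuit, [1] treats $n\le2$. For larger $n$ it proposes a pairwise algorithm, Seq-GreC, as an alternative to searching $2^n$ speed assignments, without a guarantee of global optimality. For a free order, [1, Theorem IV.3] gives an $O(\sqrt n)$ upper bound for large $n$, assuming that every evader keeps speed $u_{\min}$ or $u_{\max}$. No lower bound is given.

Successive pursuit of evaders that choose their headings is studied in [2]–[4]. Work on the moving-target traveling salesman problem concentrates on computing or approximating a tour for known trajectories [5]–[7]. Hammar and Nilsson [5] reduce targets with a common velocity to static points, and [8] uses this reduction to bound tour lengths. For static points, Few [9] obtained a square-root bound by sweeping strips, Karloff [10] improved its constant, and Steele and Snyder [11] proved that a limiting constant exists.

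Besides these results, we borrow parallel pursuit [12], the observation that a faster pursuer gains nothing by waiting [6], and the standard first-moment method for random tours.

### B. Contributions

We strengthen both main results of [1].

1. **Prescribed order** (Theorem III.4). A two-state recursion solves the optimal evasion problem for every $n$ in $O(n)$ operations. Its output is optimal among all measurable speed functions and against all pursuit strategies, for Manhattan and Euclidean pursuers.
2. **Free order** (Theorem IV.4). We give upper and lower bounds for every $n$, starting rectangle and speed interval. With the rectangle and interval fixed, the worst-case time is $\Theta(\sqrt{Kn})$ for at most $K\le n$ constant speeds and $\Theta(n)$ in general. Restricting the evaders to constant extreme speeds therefore costs nothing when the order is prescribed, but costs a factor of order $\sqrt n$ when it is free. The constants are absolute, except for a Euclidean pursuer facing unannounced speed changes. In that case a factor depending only on $u_{\min},u_{\max}$ remains between the bounds.
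3. **Leading term** (Theorem IV.6). For a Euclidean pursuer, a fixed rectangle and a fixed finite set of speeds, we obtain an asymptotic equality. This covers the setting of [1, Theorem IV.3] and strictly lowers its leading constant.

### C. Organization

Section II states the two problems. Section III solves the prescribed-order problem, and Section IV derives the limits for a free order. Section V gives two examples, and Section VI lists the questions that remain.

## II. Problem Formulation

Write $a=u_{\min}$, $b=u_{\max}$ and $\delta=b-a$, where $0<a<b<1$. Evader $E_k$ starts at $(x_k,y_k)$ and has velocity $(0,v_k(t))$, where $v_k$ is measurable with values in $[a,b]$. Its *lane* is the line $x=x_k$.

The pursuer $P$ has position $(X,Y)$ and obeys $\|(\dot X,\dot Y)\|\le1$. It is *Manhattan* if the norm is $\ell_1$ and *Euclidean* if the norm is $\ell_2$. Statements apply to both unless one is named. An intercept occurs when the positions of $P$ and an evader agree.

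A *strategy* for $P$ is nonanticipative: its path up to time $t$ depends only on the initial positions and the speeds up to time $t$. *Simple Manhattan pursuit* [1] moves horizontally to the target's lane and then vertically toward the target, always at unit speed.

**Problem II.1 (Prescribed order).** Suppose that $P$ must meet $E_1,\dots,E_n$ at times $t_1\le\dots\le t_n$. Find the largest value of $t_n$ that the evaders can guarantee, and speeds that guarantee it.

The problem in [1] is the version in which $P$ is committed to simple Manhattan pursuit. We will see that the same speeds solve both versions.

For the second problem, all agents start in $R=[0,l]\times[-h,0]$, with $l,h>0$, and $P$ chooses the order. Each quantity below is a supremum over the initial positions.

- $\mathcal T(n)$ is the infimum of the completion times that a strategy can guarantee against all speed functions.
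- $\mathcal T^\circ(n)$ is the worst optimal completion time when the speed functions are announced to $P$ in advance.
- $\mathcal T_K(n)$ is defined as $\mathcal T^\circ(n)$, with constant speeds that take at most $K$ distinct values.
- $\mathcal T_W(n)$ is defined as $\mathcal T^\circ(n)$, with constant speeds in a given finite set $W\subset[a,b]$.

Clearly $\mathcal T_K(n)\le\mathcal T^\circ(n)\le\mathcal T(n)$.

**Problem II.2 (Free order).** Determine the growth of these quantities.

## III. Evasive Strategy

We work in space-time. An *event* is a triple $p=(t,X,Y)$ with $t\ge0$. We write $p\preceq p'$ if $P$ can travel from $p$ to $p'$, that is,
$$\|(X'-X,Y'-Y)\|\le t'-t .$$
This relation is transitive, and the set of pairs with $p\preceq p'$ is convex.

A *trajectory* of $E_k$ is a curve $e(t)=(t,x_k,y_k(t))$ generated by an admissible speed function. It satisfies $e(t)\preceq e(t')$ for $t\le t'$. The trajectory with constant speed $v$ is denoted by $e_k^v$.

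### A. Single evader

**Lemma III.1 (Earliest intercept).** For an event $p=(t,X,Y)$ and a trajectory $e$ of $E_k$, there is a time $\tau(p,e)$ such that $p\preceq e(s)$ if and only if $s\ge\tau(p,e)$. If $p\preceq p'$, then $\tau(p,e)\le\tau(p',e)$. For the Manhattan pursuer, simple Manhattan pursuit intercepts at time $\tau(p,e)$. Moreover,
$$\tau(p,e_k^v)=t+\theta_v\big(|x_k-X|,\;y_k+vt-Y\big),$$
where
$$\theta_v(d,g)=\begin{cases}\max\left\{\dfrac{d+g}{1-v},\dfrac{d-g}{1+v}\right\},&\text{Manhattan},\\[3mm] \dfrac{vg+\sqrt{g^2+(1-v^2)d^2}}{1-v^2},&\text{Euclidean}.\end{cases}\tag{1}$$

*Proof.* The continuous function $s\mapsto s-t-\|(x_k-X,y_k(s)-Y)\|$ increases at rate at least $1-b$ and is nonpositive at $s=t$. Let $\tau(p,e)$ be its unique zero. Monotonicity in $p$ follows from transitivity.

Simple Manhattan pursuit never reverses direction, so its intercept time satisfies $s-t=|x_k-X|+|y_k(s)-Y|$ and equals this zero. Solving $\theta=\|(d,g+v\theta)\|$ gives (1). ∎

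We call $e(\tau(p,e))$ the *earliest intercept* of $e$ from $p$. By monotonicity and induction, for given trajectories and a given order, no path finishes before the chain of successive earliest intercepts.

A Euclidean pursuer cannot always attain the earliest intercept without foresight. The following form of parallel pursuit [12] is a sufficient substitute.

**Lemma III.2 (Intercept in a convex set).** Let $S$ be a convex set of events that contains the earliest intercept from $p$ of every trajectory of $E_k$. Then $P$ has a strategy from $p$ that intercepts $E_k$ at an event of $S$.

*Proof.* Let $t$ be the time of $p$, and let $D$ be the position of $E_k$ relative to $P$ at that time. If $D=0$, then $p$ is the earliest intercept.

Otherwise, for $v\in\{a,b\}$, let $q^v\in S$ be the earliest intercept if $E_k$ keeps speed $v$ from time $t$ onward. The pursuer reaches it after a time $\theta^v>0$ with a constant admissible velocity $w^v$, and $(0,v)-w^v=-D/\theta^v$.

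Write the actual speed as $v_k(s)=\mu_a(s)a+\mu_b(s)b$, with nonnegative weights that sum to one. Let $P$ use the velocity $\mu_aw^a+\mu_bw^b$, and set $\alpha_v(s)=\frac1{\theta^v}\int_t^s\mu_v$. At time $s$ the relative position is $(1-\alpha_a-\alpha_b)D$, and $P$ is at the event
$$p+\alpha_a(q^a-p)+\alpha_b(q^b-p).$$
The sum $\alpha_a+\alpha_b$ reaches one in finite time. The intercept then occurs on the segment $[q^a,q^b]\subset S$. ∎

### B. Two evaders

An evader affects its successor through both the time and the place of its intercept, so its latest intercept need not be best for the team. The next lemma shows that two candidates suffice. Any intercept of the successor that is reachable from both extreme-speed intercepts of $E_k$ remains reachable whatever $E_k$ does.

**Lemma III.3 (Two intercepts dominate).** Let $q^a$ and $q^b$ be events on $e_k^a$ and $e_k^b$, with $p\preceq q^a$ and $p\preceq q^b$. Let $q$ be the earliest intercept from $p$ of any trajectory $e$ of $E_k$. Then $q\preceq\bar q$ for some $\bar q\in[q^a,q^b]$.

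*Proof.* We first show that $e$ meets the segment. Let $t^a,t^b$ be the times of its endpoints. If one of them is zero, that endpoint is $e(0)$. Otherwise write
$$e(t)=e(0)+m_a(t)\,(1,0,a)+m_b(t)\,(1,0,b),$$
where $m_a,m_b$ are continuous, nonnegative and sum to $t$. At some time $m_a/t^a+m_b/t^b=1$, and then $e(t)=(m_a/t^a)q^a+(m_b/t^b)q^b$.

Let $\bar q$ be a common point of $e$ and the segment. Convexity gives $p\preceq\bar q$. Hence $q$ comes no later than $\bar q$ on $e$, and so $q\preceq\bar q$. ∎

### C. $n$ evaders

Lemma III.3 leads to a dynamic program that stores two events per evader.

> **Algorithm 1: Two-state recursion**
>
> 1. Let $p_0^a=p_0^b$ be the initial event of $P$.
> 2. For $k=1,\dots,n$ and $v\in\{a,b\}$, compute
> $$M_k(v)=\max_{u\in\{a,b\}}\tau(p_{k-1}^u,e_k^v),\qquad p_k^v=e_k^v(M_k(v)),$$
> and store a maximizer $u_k(v)$.
> 3. Choose $v_n^*\in\{a,b\}$ to maximize $M_n$, and set $T^*=M_n(v_n^*)$.
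> 4. For $k=n,\dots,2$, set $v_{k-1}^*=u_k(v_k^*)$.

The algorithm evaluates (1) at most $4n$ times.

**Theorem III.4 (Optimal evasion for every $n$).** In Problem II.1, for arbitrary initial positions, the following hold.

(i) If the evaders use the constant speeds $v_1^*,\dots,v_n^*$, no path of $P$ finishes before $T^*$.

(ii) $P$ has a strategy that finishes by $T^*$ against all measurable speed functions. For the Manhattan pursuer, simple Manhattan pursuit is such a strategy.

*Proof.* By steps 2 and 4, the chain of earliest intercepts for the speeds $v_k^*$ is $p_1^{v_1^*},\dots,p_n^{v_n^*}$. It ends at time $T^*$, which proves (i).

For (ii), define
$$S_k=\{p:\ p\preceq p_{k+1}^a\text{ and }p\preceq p_{k+1}^b\}\quad(0\le k<n),\qquad S_n=\{p:\ t\le T^*\}.$$
Each $S_k$ is convex, and $q\preceq\bar q\in S_k$ implies $q\in S_k$. Steps 2 and 3 give $p_k^a,p_k^b\in S_k$. In particular, $P$ starts in $S_0$.

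Suppose that $P$ begins its pursuit of $E_k$ at $p\in S_{k-1}$. By Lemma III.3 with $q^v=p_k^v$, the earliest intercept of every trajectory of $E_k$ lies in $S_k$. By Lemma III.2, $P$ can intercept $E_k$ in $S_k$. In the Manhattan case, simple Manhattan pursuit also does so, by Lemma III.1. Induction places the last intercept in $S_n$. ∎

## IV. Fundamental Limit

We now let $P$ choose the order. Let $c(v)$ be the largest horizontal speed compatible with vertical speed $v$. Thus $c(v)=1-v$ for the Manhattan pursuer and $c(v)=\sqrt{1-v^2}$ for the Euclidean pursuer. Define
$$L=\frac{l}{c(b)},\qquad H=\frac{h}{1-b^2},\qquad\lambda=\frac{\delta}{1-b^2},\qquad\varepsilon=\min\{1,\lambda\},$$
and
$$\kappa=\max_{v\in[a,b]}\frac{(1-v)c(b)}{(1-b)c(v)}=\begin{cases}1,&\text{Manhattan},\\ \sqrt{\dfrac{(1-a)(1+b)}{(1+a)(1-b)}},&\text{Euclidean}.\end{cases}$$

The *depth* of a point $(x,y)$ at time $t$ is $bt-y$. An evader's depth starts in $[0,h]$ and grows at a rate in $[0,\delta]$. The pursuer can *descend*, gaining depth at rate $1+b$, or *ascend*, losing depth at rate $1-b$. It can also cross the strip $0\le x\le l$ at constant depth in time $L$. In the strategies below, accidental meetings are ignored.

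The first bound adapts the strip sweep of [9] by choosing each strip from the evaders' current positions.

**Lemma IV.1 (Sweep against arbitrary speeds).**
$$\mathcal T(n)\le4L+8H+4\sqrt{nLH}+24\,\kappa\,\varepsilon nL .$$
The same bound holds for $\mathcal T^\circ(n)$ with $\kappa$ replaced by $1$.

*Proof.* **Case 1: $\lambda\le1/8$.** Fix an integer $m\ge1$. The pursuer first moves to depth $z_0=0$ on a side of the strip. This takes at most $h/(1-b)+L\le2H+L$. It then performs $\lceil n/m\rceil$ rounds.

Round $j$ starts on a side of the strip at depth $z_{j-1}$, with every remaining evader at depth at least $z_{j-1}$. Select the $m$ remaining evaders of least depth, or all of them if fewer remain. Let $z_j$ be the largest current depth among those selected.

The pursuer crosses to the other side by constant-depth moves. At each selected evader's lane, it moves vertically until it meets that evader, and then resumes the crossing. At the other side it moves to depth $z_j$. Evader depths never decrease, so the starting condition holds for the next round.

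The round has a finite duration $D_j$. It contains at most $m+1$ monotone vertical moves, all within the depth interval $[z_{j-1},z_j+\delta D_j]$. Let $\Lambda_+$ and $\Lambda_-$ be the total depth gained and lost. Since $\Lambda_+-\Lambda_-=z_j-z_{j-1}\ge0$, the vertical moves take time
$$\frac{\Lambda_+}{1+b}+\frac{\Lambda_-}{1-b}\le\frac{\Lambda_++\Lambda_-}{1-b^2}\le\frac{(m+1)(z_j-z_{j-1}+\delta D_j)}{1-b^2}.$$
The constant-depth moves take time $L$.

Let $T$ be the duration of the whole procedure. The last $z_j$ is at most $h+\delta T$, and $\sum_jD_j\le T$. Summing over the rounds gives
$$T\le2L+\frac{nL}{m}+(m+3)H+2(m+1)\lambda T.\tag{2}$$
Take $m=\min\{\lfloor1/(4\lambda)\rfloor-1,\ \lceil\sqrt{nL/H}\rceil\}\ge1$. The last term of (2) is then at most $T/2$. Since $\lfloor x\rfloor-1\ge x/3$ for $x\ge2$,
$$nL/m\le12\lambda nL+\sqrt{nLH},\qquad mH\le\sqrt{nLH}+H.$$
Substitution gives the stated bound without the factor $\kappa\ge1$.

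**Case 2: $\lambda>1/8$.** The pursuer ascends to depth $0$ and repeats the following step. It descends until its depth first equals that of a remaining evader. It then makes an *excursion*. It copies that evader's vertical speed $v(t)$, approaches horizontally at speed $c(v(t))$, intercepts, and ascends to the depth at which the excursion began. Afterward, no remaining evader has smaller depth than $P$.

With integrals taken over the horizontal approach, an excursion lasts
$$\int\Big(1+\frac{b-v}{1-b}\Big)dt=\int\frac{1-v}{1-b}\,dt\le\frac{\kappa}{c(b)}\int c(v)\,dt\le\kappa L .$$
If $T$ is the total duration, the descents gain depth at most $h+\delta T$ in total. Hence
$$T\le\frac{h}{1-b}+\frac{h+\delta T}{1+b}+\kappa nL\le2H+\frac T2+\kappa nL .$$
Since $\varepsilon>1/8$, this gives $T\le4H+16\kappa\varepsilon nL$.

If the speeds are announced, $P$ omits the excursions and holds its depth for time $L$ before each descent. It uses this time to reach the lane of the remaining evader whose depth it will meet first. The same calculation then applies with $\kappa=1$. ∎

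For constant speeds we can also serve the faster evaders first, as [1] does for two speeds.

**Lemma IV.2 (Sweep against $K$ speeds).** $\mathcal T_K(n)\le4KL+12KH+4\sqrt{KnLH}$.

*Proof.* The $n_v$ evaders of speed $v$ stay in the rectangle $R+(0,vt)$. The derivation of (2) applies to this class with $a=b=v$. Then $\lambda=0$, and the corresponding values of $L$ and $H$ are no larger than the original ones.

Take $m=\lceil\sqrt{n_vL/H}\rceil$. From any point of this rectangle, $P$ clears the class in time $2L+4H+2\sqrt{n_vLH}$. It then reaches the top edge $y=vt$ in further time at most $2H$.

Serve the classes in decreasing order of speed, descending from each top edge to the next. The quantity $t+Y$ is initially nonpositive. It is constant during these descents and otherwise grows at rate at most $2$. At the end $Y\ge0$, so the total time is at most
$$2\sum_v\big(2L+6H+2\sqrt{n_vLH}\big).$$
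The Cauchy–Schwarz inequality completes the proof. ∎

The next lemma supplies the matching lower bound.

**Lemma IV.3 (Dispersal by random speeds).** Let $B$ be either $\sqrt{nLH}$ or $\min\{\varepsilon nL,\ \max\{KL,\sqrt{KnLH}\}\}$. Then $2\mathcal T_K(n)+H\ge B/75^2$.

*Proof.* **Step 1: Coordinates.** Assign to an event $(t,x,y)$ the coordinates
$$\sigma=\frac{t-by}{1-b^2},\qquad\zeta=\frac{bt-y}{1-b^2},\qquad\text{so that}\quad t=\sigma-b\zeta .$$
The increments between any two events $p\preceq p'$ satisfy
$$|\Delta\zeta|\le\Delta\sigma,\qquad|\Delta x|\le2c(b)\,\Delta\sigma.\tag{3}$$
The first inequality holds because $\Delta\sigma-\Delta\zeta=(\Delta t+\Delta y)/(1+b)$ and $\Delta\sigma+\Delta\zeta=(\Delta t-\Delta y)/(1-b)$ are nonnegative. For the second, note that $(1-b^2)\Delta\sigma=\Delta t-b\Delta y$. This is at least $|\Delta x|$ in the Manhattan case. In the Euclidean case it is at least $c(b)|\Delta x|$, by Cauchy–Schwarz.

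Start $P$ at the origin and draw the evaders independently. Each has a lane $x$ and moves according to $\zeta(t)=\zeta_0+\omega t$. Here $x$, $\zeta_0$ and $\omega$ are independent and uniform on $[0,l]$, $[0,H]$ and $\{j\varepsilon/K:0\le j<K\}$, respectively. The evaders start in $R$, and their speeds $b-(1-b^2)\omega$ are admissible.

The initial event and every intercept satisfy $0\le\zeta\le H+t$, and therefore
$$0\le\sigma\le H+2t.\tag{4}$$

**Step 2: One intercept.** At a fixed time $\hat t>0$, consider the probability that $\zeta_0+\omega\hat t$ lies in a given interval of length $w$. Given $\omega$, it is at most $\min\{w/H,1\}$, and it is nonzero for at most $1+K(w+H)/(\varepsilon\hat t)$ values of $\omega$. Since $\min\{w/H,1\}(w+H)\le2w$, the probability is at most
$$\frac{\min\{w/H,1\}}K+\frac{2w}{\varepsilon\hat t}.$$
It is also at most $w/H$, and $\min\{w/H,\,2w/(\varepsilon\hat t)\}\le5w/(H+2\varepsilon\hat t)$. The probability is thus at most
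$$\min\left\{\frac wH,\ \frac{\min\{w/H,1\}}K+\frac{5w}{H+2\varepsilon\hat t}\right\}.\tag{5}$$

Fix an event $p$ with coordinates $t,X,\sigma,\zeta$ that satisfies (4). Let $s>0$ and $\sigma'=\sigma+s$. Let $Q$ be the probability that the earliest intercept from $p$ of a random evader has $\sigma$-coordinate at most $\sigma'$.

If this happens, $P$ can follow the evader to an event with coordinates $\sigma',\zeta'$. By (3), $|x-X|\le2c(b)s$ and $|\zeta'-\zeta|\le s$. The time of this event is $t+s-b(\zeta'-\zeta)$. At the fixed time $\hat t=t+s$, the evader's $\zeta$-coordinate is therefore $\zeta'+\omega b(\zeta'-\zeta)$, which is within $2s$ of $\zeta$.

The condition on $x$ has probability at most $4s/L$ and is independent of this last condition. By (4), $H+2\varepsilon\hat t\ge\varepsilon\sigma'$. Applying (5) with $w=4s$ gives
$$Q\le\min\left\{\frac{16s^2}{LH},\ \min\Big\{\frac{16s^2}{KLH},\frac{4s}{KL}\Big\}+\frac{80s^2}{\varepsilon L\sigma'}\right\}.\tag{6}$$

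Put $U(\sigma)=n\sqrt{\sigma/B}$. Suppose that $\sigma'\le B$ and $U(\sigma')-U(\sigma)\le r$. Then
$$s\le2\sqrt{\sigma'}\big(\sqrt{\sigma'}-\sqrt\sigma\big)\le\frac{2r\sqrt{\sigma'B}}n\le\frac{2rB}n .$$
For $B=\sqrt{nLH}$, the first entry of (6) is at most $64r^2/n$.

For the other value of $B$, the last term of (6) is at most $320r^2/n$, because $B\le\varepsilon nL$. The inner minimum is at most $8r/n$ if $B\le KL$, and at most $64r^2/n$ if $B\le\sqrt{KnLH}$. In all cases,
$$Q\le(8r+384r^2)/n.\tag{7}$$

**Step 3: All orders.** Fix an order, and let $0=\sigma_0\le\sigma_1\le\dots\le\sigma_n$ be the $\sigma$-coordinates of its chain of earliest intercepts. The inequalities are almost surely strict, by (3). Define
$$G_k=e^{-50(U(\sigma_k)-U(\sigma_{k-1}))}\,\mathbf 1\{\sigma_k\le B\}.$$
Condition on the first $k-1$ evaders in the order. The $k$th is independent of them. If $\sigma_{k-1}\ge B$, then $G_k=0$ almost surely. Otherwise, for each $r>0$, apply (7) with the largest $\sigma'\le B$ such that $U(\sigma')-U(\sigma_{k-1})\le r$. The conditional expectation of $G_k$ is at most
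$$\int_0^\infty50e^{-50r}\,\frac{8r+384r^2}{n}\,dr=\frac{0.4672}{n}<\frac1{2n}.$$
Thus $\mathbb E\prod_kG_k\le(2n)^{-n}$.

If $\sigma_n\le B/75^2$, the product is at least $e^{-2n/3}$. By Markov's inequality, the probability that this happens for at least one order is at most
$$n!\,e^{2n/3}(2n)^{-n}\le(e^{2/3}/2)^n<1 .$$
Hence some instance has $\sigma_n>B/75^2$ for every order. An optimal path is a chain of earliest intercepts, so (4) gives the claim. ∎

We can now state the fundamental limit. Define
$$B_K=L+H+\sqrt{nLH}+\min\Big\{\varepsilon nL,\ KL+\sqrt{KnLH}\Big\}.$$
In particular, $B_n=L+H+\sqrt{nLH}+\varepsilon nL$.

**Theorem IV.4 (Worst-case intercept time).** For all integers $n,K\ge1$, all $l,h>0$ and all $0<a<b<1$,
$$\begin{aligned}10^{-5}B_K&\le\mathcal T_K(n)\le24B_K,\\ 10^{-5}B_n&\le\mathcal T^\circ(n)\le24B_n,\\ 10^{-5}B_n&\le\mathcal T(n)\le24\kappa B_n.\end{aligned}$$
Consequently, for fixed $l,h,a,b$, we have $\mathcal T_K(n)=\Theta(\sqrt{Kn})$ uniformly in $1\le K\le n$, and both $\mathcal T^\circ(n)$ and $\mathcal T(n)$ are $\Theta(n)$.

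*Proof.* Lemma IV.1 gives the upper bounds on $\mathcal T^\circ$ and $\mathcal T$. It also gives the one on $\mathcal T_K$ when the minimum in $B_K$ equals $\varepsilon nL$. Otherwise $\sqrt{KnLH}<nL$, so $KH\le\sqrt{KnLH}$. Lemma IV.2 then gives $\mathcal T_K(n)\le16(KL+\sqrt{KnLH})$.

For the lower bounds, place all evaders at $(l,0)$ with speed $b$. Starting $P$ at $(0,0)$ shows that $\mathcal T_K(n)\ge L$, and starting it at $(l,-h)$ shows that $\mathcal T_K(n)\ge H$. Each value of $B$ in Lemma IV.3 is therefore at most $3\cdot75^2\,\mathcal T_K(n)$. The minimum in $B_K$ is at most twice the second value. Hence
$$B_K\le(2+9\cdot75^2)\,\mathcal T_K(n)\le10^5\,\mathcal T_K(n).$$
Taking $K=n$ gives the other two lower bounds. ∎

We have not optimized the numerical constants. For the Euclidean pursuer, $\kappa\le3$ whenever $b\le0.8$, but $\kappa$ is unbounded as $b\to1$ with $a$ fixed.

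For a fixed finite set of speeds, the leading constant can be identified. We first recall the static result. Let $\mathcal L_\Omega(m)$ be the maximum, over $m$ points in a rectangle $\Omega$, of the length of their shortest Euclidean tour. Steele and Snyder [11] proved that $\mathcal L_{[0,1]^2}(m)/\sqrt m$ converges to a constant $\beta>0$. Karloff's bound [10] gives $\beta<1.392$. The extension to rectangles is standard, and we include its proof.

**Lemma IV.5 (Worst-case static tour).** For a fixed rectangle $\Omega$ of area $|\Omega|>0$, we have $\mathcal L_\Omega(m)=(\beta+o(1))\sqrt{|\Omega|m}$.

*Proof.* Fix $\eta>0$. Cover $\Omega$ by finitely many equal squares of total area at most $(1+\eta)|\Omega|$. Joining tours of the squares costs $O(1)$. By Cauchy–Schwarz, $\mathcal L_\Omega(m)\le(\beta+o(1))\sqrt{(1+\eta)|\Omega|m}$.

Conversely, place $N$ disjoint equal squares of total area at least $(1-\eta)|\Omega|$ inside $\Omega$. Put an extremal set of $\lfloor m/N\rfloor$ points in each. Consider the pieces of any tour inside one square. Adding the square's boundary, and alternate boundary arcs between the endpoints of the pieces, produces a connected Eulerian graph. Hence these pieces have total length at least that of the square's optimal tour, minus twice its perimeter. Sum over the squares and let $\eta\to0$. ∎

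For speeds $u,v$, define
$$\rho(u,v)=\max\Big\{\frac{1-u}{1-v},\frac{1+u}{1+v}\Big\}.$$
Then $\rho(u,v)>1$ for $u\ne v$, and $\rho(u,v)\rho(v,w)\ge\rho(u,w)$. For an ordering $\pi=(\pi_1,\dots,\pi_K)$ of $W$, let $\Gamma_\pi(\pi_j)=\prod_{i=j}^{K-1}\rho(\pi_i,\pi_{i+1})$, where an empty product is $1$.

**Theorem IV.6 (Exact leading term).** Let the pursuer be Euclidean, and fix $R$ and a nonempty finite set $W\subset[a,b]$. As $n\to\infty$,
$$\mathcal T_W(n)=\big(\beta\,\Phi(W)+o(1)\big)\sqrt{lhn},\qquad\Phi(W)=\max_\alpha\min_\pi\sum_{v\in W}\frac{\Gamma_\pi(v)\sqrt{\alpha_v}}{(1-v^2)^{3/4}},$$
where $\alpha$ ranges over the probability vectors on $W$.

*Proof.* It suffices to consider chains of earliest intercepts. Implied constants may depend on $R$ and $W$. We use the map $C_v(x,y)=\big(x/\sqrt{1-v^2},\,y/(1-v^2)\big)$ of [5]. Formula (1) reads
$$\theta_v(d,g)=\frac{vg}{1-v^2}+\|C_v(d,g)\|_2 .$$
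This has two consequences.

(a) Consider a *run* of consecutive intercepts of evaders of speed $v$. Its duration is the length of the polygonal path through the $C_v$-images of their initial positions, plus $O(1)$. This is because the linear terms telescope.

(b) If an intercept in class $u$ at time $t$ is followed by one in class $v$, the latter occurs at time $\rho(u,v)t+O(1)$. Indeed, $d=O(1)$ and $g=(v-u)t+O(1)$.

Fix the class sizes $n_v$, and put $s_v=\beta\sqrt{lhn_v}\,(1-v^2)^{-3/4}$. By Lemma IV.5, $\mathcal L_{C_v(R)}(n_v)=s_v+o(\sqrt n)$, uniformly in $n_v\le n$. Serve each nonempty class in one run along its shortest tour, in the order $\pi$. By (a), (b) and the triangle inequality for $\rho$, the optimal time $T$ satisfies
$$T\le\min_\pi\sum_v\Gamma_\pi(v)s_v+o(\sqrt n).\tag{8}$$

For the reverse inequality, place each class so that its $C_v$-image is extremal, and take an optimal chain. Fix $\eta>0$. Split the intercepts after time $\eta\sqrt n$ into maximal runs, with speeds $w_1,\dots,w_J$ and durations $D_1,\dots,D_J$.

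For large $n$, (b) shows that each change of class multiplies the time by at least a fixed factor greater than one. Since $T=O(\sqrt n)$, it follows that $J=O_\eta(1)$. Iterating (b) gives
$$T\ge\sum_{i=1}^JD_i\prod_{j=i}^{J-1}\rho(w_j,w_{j+1})-O_\eta(1).\tag{9}$$

The images of the class-$v$ evaders intercepted by time $\eta\sqrt n$ lie on the curve $t\mapsto C_v(X(t),Y(t)-vt)$. They therefore admit a polygonal path of length $O(\eta\sqrt n)$. Joining this path to those of the class-$v$ runs yields a tour of the whole class, at an extra cost $O_\eta(1)$. By (a) and extremality,
$$\sum_{i:\,w_i=v}D_i\ge s_v-O(\eta\sqrt n)-o(\sqrt n).\tag{10}$$

Let $\pi$ order the classes by their last runs, with classes that have no run placed first. The sequence $w_i,\dots,w_J$ contains the tail of $\pi$ that starts at $w_i$ as a subsequence, with the same first and last terms. So the product in (9) is at least $\Gamma_\pi(w_i)$. The weights $\Gamma_\pi$ are bounded independently of $\eta$. Combining (9) and (10), and letting $n\to\infty$ and then $\eta\to0$, gives the reverse of (8).

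All estimates are uniform in the class sizes. Maximizing over $\alpha_v=n_v/n$ and using continuity in $\alpha$ completes the proof. ∎

**Remark 1 (Two speeds).** With $g_v=(1-v^2)^{-3/4}$,
$$\Phi(\{a,b\})=\max_{0\le\alpha\le1}\min\Big\{\tfrac{1+b}{1+a}\,g_b\sqrt\alpha+g_a\sqrt{1-\alpha},\ \ g_b\sqrt\alpha+\tfrac{1-a}{1-b}\,g_a\sqrt{1-\alpha}\Big\}.$$
When both classes fill $R$ and a fraction $\alpha$ is fast, the leading term of [1, Theorem IV.3] is $\sqrt{2lhn}$ times the first entry. Theorem IV.6 replaces $\sqrt2$ by $\beta<\sqrt2$ and adds the option of serving the slow class first. It also shows that no further improvement of the worst-case leading term is possible.

## V. Numerical Examples

Both examples are computed in closed form.

**Cooperation at long range.** Take the Manhattan pursuer at the origin, a prescribed order and an even $n\ge4$. Let $V=(a+b)/(2-\delta)$, the threshold found in [1]. Place $E_1,\dots,E_{n-1}$ at $(1,-V)$ and $E_n$ at $(1,y_n)$. For constant extreme speeds, (1) gives $t_1=2/(2-\delta)$, then $t_k=\rho(v_{k-1},v_k)t_{k-1}$ for $2\le k<n$, and finally
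$$t_n=\max\Big\{\frac{(1-v_{n-1})t_{n-1}+V+y_n}{1-v_n},\ \frac{(1+v_{n-1})t_{n-1}-V-y_n}{1+v_n}\Big\}.$$

For either value of $v_{n-1}$, the time $t_{n-1}$ is largest exactly when $v_1,\dots,v_{n-1}$ alternate. The two maxima are equal, and alternation gives $v_1=v_{n-1}$. The optimal assignment therefore has $v_1=a$ for large positive $y_n$, and $v_1=b$ for large negative $y_n$. The best speed for the first evader can thus depend on the position of the last, however long the sequence is.

**An explicit team with linear intercept time.** Let $N=n-1\ge1$ and $\varphi=(1+\sqrt5)/2$. We use the classical golden-ratio point set. For $i=0,\dots,N$, start an evader at $\big(l\{i\varphi\},\,-h+ih/N\big)$ with speed $a+i\delta/N$, where $\{\cdot\}$ is the fractional part.

If $k\ge1$ and $j$ is the integer nearest to $k\varphi$, then
$$1\le|j^2-jk-k^2|\le|j-k\varphi|\,(\sqrt5k+\tfrac12)\le3k\,|j-k\varphi|.$$
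Two evaders whose indices differ by $k$ are thus at least $l/(3k)$ apart horizontally. They are $kf(t)^2/N$ apart vertically, where $f(t)=\sqrt{h+\delta t}$. Their Euclidean distance is therefore at least $f(t)\sqrt{2l/(3N)}$.

Extend each trajectory past its intercept. Consecutive intercepts at times $t<t'$ must satisfy $(1+b)(t'-t)\ge f(t')\sqrt{2l/(3N)}$, and so
$$f(t')-f(t)\ge\frac{\delta(t'-t)}{2f(t')}\ge\frac{\delta}{2(1+b)}\sqrt{\frac{2l}{3N}} .$$
Summing over the $N$ steps and squaring shows that every path, in any order, needs time
$$T\ge\frac{\sqrt{2lhN/3}}{1+b}+\frac{\delta lN}{6(1+b)^2}.$$
For $l=h=1$, $a=0.1$, $b=0.5$ and $n=10^6$, this exceeds $30{,}000$. The leading term of the two-speed bound in [1] is below $2{,}800$ for every split of the same team.

## VI. Conclusions and Future Work

For a prescribed order, constant extreme speeds are globally optimal and can be found in $O(n)$ operations. For a free order, with the starting rectangle and speed interval fixed, the worst-case time is $\Theta(\sqrt{Kn})$ for at most $K\le n$ constant speeds and $\Theta(n)$ in general. For a Euclidean pursuer and a fixed finite speed set, the leading term is determined by the static constant $\beta$, whose numerical value is not known.

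We have not determined whether $\mathcal T(n)/n$ converges. We also leave open how much of the factor $\kappa$ is necessary for a Euclidean pursuer facing unannounced speed changes as $u_{\max}\to1$.
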